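\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\PT}{\mathcal{P}_{T}}
\newcommand{\PN}{\mathcal{P}_{T^\perp}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\RO}{\mathcal{R}_{\Omega}}
\newcommand{\be}{\bm{e}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of the Recovery Guarantee for\\ Multi-weight Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimates of the column and row spaces of a low-rank matrix can be used in its completion by minimizing a nuclear norm with one weight for each principal angle. Ardakani, Rahmani and Daei gave an error bound for this program. Their analysis uses block factorizations of the weight matrices, four imported concentration lemmas and a dual certificate lemma. In this paper, we give a short proof whose only probabilistic input is the matrix Bernstein inequality. The weights are handled by computing with diagonal matrices, and the certificate is controlled by a single norm that shrinks by a factor of four with each batch of samples. The printed theorem differs from its authors' own lemmas in two places. We follow the lemmas, and show by counterexamples that both corrections are needed. The same proof also gives a guarantee for arbitrary weights when the prior subspaces are jointly incoherent with the true ones.
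\end{abstract}

\section{Introduction}
In noisy matrix completion, a matrix $X\in\mathbb{R}^{n\times n}$ that is close to rank $r$ is to be estimated from
\begin{equation}
Y=\RO(X+E),\qquad \RO:=p^{-1}\PO,\qquad \|\RO E\|_F\le e.
\end{equation}
Here $\Omega$ contains each entry independently with probability $p$, and $\PO$ sets the entries outside $\Omega$ to zero. The usual estimator minimizes the nuclear norm among the matrices that fit the data \cite{CR,CP}.

Suppose that we also have estimates of the column and row spaces, with orthonormal bases $\widetilde U,\widetilde V\in\mathbb{R}^{n\times r'}$, where $r'\ge r$. Given weights $\lambda_i,\gamma_i\in(0,1]$ for their columns $\widetilde u_i,\widetilde v_i$, put
\begin{equation}
Q_u:=I+\sum_{i=1}^{r'}(\lambda_i-1)\widetilde u_i\widetilde u_i^{\top},\qquad
Q_v:=I+\sum_{i=1}^{r'}(\gamma_i-1)\widetilde v_i\widetilde v_i^{\top}.
\end{equation}
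Ardakani, Rahmani and Daei \cite{ARD} study the program
\begin{equation}\label{program}
\min_{Z}\ f(Z):=\|Q_uZQ_v\|_*\qquad\text{s.t.}\quad \|Y-\RO Z\|_F\le e.
\end{equation}
Their main result \cite[Theorem 2]{ARD} bounds its error at a sampling rate that depends on the weights and the principal angles.

\subsection{Contributions}
We prove this result, with the same sampling rate and error bound, from two short lemmas.

The first lemma treats the weights. In a basis of principal vectors, every power of $Q_u$ has a diagonal compression to the true column space. A subgradient of $f$ and its norms can be read off from this fact, without factorizing $Q_u$.

The second lemma treats the sampling. We follow the residual of the dual certificate \emph{before} it is projected onto the tangent space, and measure it by a maximum of spectral norms. All of these norms obey Bernstein's inequality with the same parameters. One contraction inequality then replaces the separate spectral, row-wise, entrywise and Frobenius estimates of the residual.

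The statement in \cite{ARD} is false if read literally. Remark~\ref{rem:print} gives the two corrections, both taken from the lemmas of that paper. We also prove a variant with no condition on the weights, which costs only a few more lines.

\subsection{Prior Arts and Key Differences}
Weighting by prior subspaces was proposed in \cite{Aravkin}. Eftekhari, Yang and Wakin \cite{EYW} analyzed one weight per subspace. Their analysis is extended to several weights in \cite{ARD}, and a version of the resulting theorem reappears in \cite{ADASF}. These are the closest works. The argument of \cite{ARD} brings each weight matrix to a $4\times4$ block triangular form, quotes four concentration lemmas from \cite{CBSW}, and invokes a certificate lemma. Our subgradient is the one used in \cite{EYW,ARD}, written without those coordinates. We use none of their lemmas.

The outline of our proof is classical. Dual certificates and the near-isometry on the tangent space come from \cite{CR}, and their use with noise from \cite{CP}. We build the certificate by the golfing scheme of Gross \cite{Gross}, applied to entry sampling in \cite{Recht}, with overlapping Bernoulli batches as in \cite{CLMW}. The idea of controlling row and column norms during golfing is due to Chen \cite{Chen}. In \cite{Chen,CBSW}, this takes three concentration lemmas and a coupled recursion, in addition to the near-isometry. Here it takes the single inequality \eqref{contract}, and no concentration estimate for individual entries is needed.

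For unweighted exact completion, Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently reached the optimal sampling rate, with one logarithm. The first proof uses trace moments and cumulants. The second uses U-statistics and a noncommutative Rosenthal inequality, and it too contracts a composite norm, built from rows, columns and entries of the tangent residual. See also the ``sharp norm'' in the nonconvex analysis \cite{CLY}. The theorem considered here does not require these finer tools, and we do not reprove the optimal rate.

\subsection{Outline and Notations}
Section~\ref{sec:single} gives the definitions and recalls the single weight case. Section~\ref{sec:main} states the theorem, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:con} concludes. The appendices contain the whole proof.

We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The inner product is $\langle A,B\rangle={\rm Tr}(A^\top B)$, and $\be_i$ is a standard basis vector. If $U$ has orthonormal columns, then $P_U:=UU^\top$ and $P_U^\perp:=I-P_U$. Logarithms are natural, and $n\ge2$.

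\section{Single Weight Nuclear Norm Minimization}\label{sec:single}
Let $X_r$ be a truncated SVD of $X$, of rank $r\ge1$, and let $X_{r^+}:=X-X_r$. Let $U_r,V_r$ be orthonormal bases of the column and row spaces of $X_r$.

\begin{defn}[Principal angles]
As in \cite{ARD}, the bases consist of principal vectors, so that
\begin{equation}\label{angles}
U_r^\top\widetilde U=[\,\diag(\cos\theta_u(i))_{i\le r}\ \ 0\,],\qquad
V_r^\top\widetilde V=[\,\diag(\cos\theta_v(i))_{i\le r}\ \ 0\,],
\end{equation}
with angles in $[0,\pi/2]$. For $r<i\le r'$, we set $\theta_u(i)=\theta_v(i)=\pi/2$.
\end{defn}

\begin{defn}[Coherence]
Let $\breve U,\breve V$ be orthonormal bases of ${\rm span}[U_r,\widetilde U]$ and ${\rm span}[V_r,\widetilde V]$. Put
\begin{equation}\label{coh}
\eta:=\frac nr\max_i\max\{\|U_r^\top\be_i\|^2,\|V_r^\top\be_i\|^2\},\qquad
\breve\eta:=\frac nr\max_i\max\{\|\breve U^\top\be_i\|^2,\|\breve V^\top\be_i\|^2\}.
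\end{equation}
\end{defn}

The single weight case is $r'=r$, $\lambda_i=\lambda$ and $\gamma_i=\gamma$. For it, \cite[Theorem 2]{EYW} gives an error of order $\|X_{r^+}\|_*/\sqrt p+e\sqrt{pn}$ with high probability, under conditions that involve only the largest angle on each side. With accurate and incoherent priors, the sufficient rate there falls from $\eta r\log^2n/n$ to $\eta r\log n/n$.

\section{Non-Uniform Weighting}\label{sec:main}
Write $c_i=\cos\theta_u(i)$, $s_i=\sin\theta_u(i)$ and $d_i=(\lambda_i^2c_i^2+s_i^2)^{1/2}$. Define four numbers in $[0,1]$ by
\begin{equation}
\rho_u:=\max_{i\le r}d_i,\quad
\beta_u:=\max_{i\le r}\frac{(\lambda_i^4c_i^2+s_i^2)^{1/2}}{d_i},\quad
\tau_u:=\max_{i\le r}\frac{(1-\lambda_i^2)c_is_i}{d_i},\quad
\sigma_u:=\min_{i\le r'}\frac{\lambda_i}{d_i}.
\end{equation}
Define $\rho_v,\beta_v,\tau_v,\sigma_v$ in the same way from $\gamma_i$ and $\theta_v(i)$. With the numbering of \cite{ARD}, let
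\begin{equation}\label{alphas}
\alpha_4:=\beta_u\beta_v,\qquad
\alpha_5:=\rho_u\beta_v+\rho_v\beta_u,\qquad
\alpha_6:=\tau_u\tau_v+(1-\sigma_u)+(1-\sigma_v),
\end{equation}
and put $\ell:=\max[\log(\alpha_4n),1]$.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Suppose that either
\begin{equation}\label{condA}
1\ge p\ge C\ell\,\frac{\eta r\log n}{n}\,\max\Big[\alpha_5^2\Big(1+\frac{\breve\eta}{\eta}\Big),1\Big]
\quad\text{and}\quad\alpha_6\le\frac14,
\end{equation}
or, with no restriction on $\alpha_6$,
\begin{equation}\label{condB}
1\ge p\ge C\ell\,\frac{\breve\eta r\log n}{n}.
\end{equation}
Then, with probability at least $1-n^{-20}$, every solution $\widehat X$ of \eqref{program} satisfies
\begin{equation}\label{error}
\|\widehat X-X\|_F\le36\,\frac{\|X_{r^+}\|_*}{\sqrt p}+90\,e\sqrt{pn}.
\end{equation}
\end{thm}
\noindent\emph{Proof.} The proof is in Appendix~\ref{app:thm}.

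\begin{rem}[Relation to the printed statement]\label{rem:print}
The case \eqref{condA} is \cite[Theorem 2]{ARD}, with the probability made explicit and with two corrections.
\begin{enumerate}
\item The derivation of $\alpha_6$ in \cite{ARD} produces the term $1-\sigma_u=\max_i(1-\lambda_i/d_i)$, computed in Lemma~2 there. The theorem prints it as $-\max_i(\lambda_i/d_i-1)$, which is the minimum instead of the maximum, and likewise for $v$. Example~\ref{ex1} shows that this version is false.
\item We normalize $\breve\eta$ by $r$. Normalizing by the dimensions of the joint spans would lower it by a factor of at most $(r+r')/r$, which only changes $C$ when $r'=O(r)$. This factor appears in the certificate lemma \cite[Lemma 8]{ARD}, but not in the theorem. Example~\ref{ex2} shows that it cannot simply be dropped for large $r'$.
\end{enumerate}
The printed $\alpha_6$ also has the sum $(1-\lambda_i^2)^2c_i^2+s_i^2$ where $\tau_u^2$ has the product $(1-\lambda_i^2)^2c_i^2s_i^2$. The product is no larger, so Theorem~\ref{main} covers both forms.
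\end{rem}

\begin{rem}[Arbitrary weights]
If $\alpha_5$ is bounded below, or $\breve\eta/\eta$ is bounded above, then the rate in \eqref{condA} implies \eqref{condB} up to a constant. In these regimes no hypothesis on $\alpha_6$ is needed, so the conclusion also holds with the printed $\alpha_6$.
\end{rem}

\section{Counterexamples}\label{sec:ex}
This section justifies Remark~\ref{rem:print} and is not used in the proof. In both examples, $u=n^{-1/2}(1,\dots,1)^\top$, $X=uu^\top$, $r=1$, $E=0$ and $e=0$. Thus $\eta=1$, and \eqref{error} would mean exact recovery. Let $w$ be the unit vector in the direction of $\be_1-u/\sqrt n$, so that $w\perp u$.

\begin{exmp}[The printed $\alpha_6$]\label{ex1}
Take $\widetilde U=\widetilde V=[u,w]$, $(\lambda_1,\lambda_2)=(1,\varepsilon)$ and $(\gamma_1,\gamma_2)=(n^{-1/2},1)$. The printed $\alpha_6$ is $0$, while $\alpha_5^2=4/n$ and $\breve\eta=n$. Hence $p=1/2$ meets the rate in \eqref{condA} for large $n$. At $\varepsilon=0$ we have $Q_u\be_1=u/\sqrt n$. So for every $j$ and small $t>0$,
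\[
f(X-t\be_1\be_j^\top)^2=\|Q_v(u-t\be_j/\sqrt n)\|^2=\frac1n-\frac{2t}{n^2}+O(t^2)<\frac1n=f(X)^2.
\]
By continuity, the strict inequality persists for small $\varepsilon>0$. Then $X$ is not a solution unless the whole first row is observed, which has probability $2^{-n}$.
\end{exmp}

\begin{exmp}[Normalization by dimension]\label{ex2}
Let $\theta=0.01$ and $r'=n-1$. Let $\widetilde U=\widetilde V$ consist of $u\cos\theta+w\sin\theta$ and an orthonormal basis of $\{u,w\}^\perp$. Take $\lambda_1=1/2$ and all other weights equal to $1$. Both versions of $\alpha_6$ are below $1/4$, and $\alpha_5\le2$. The joint spans are $\mathbb{R}^n$, whose coherence normalized by dimension is $1$. That normalization would therefore allow $p=n^{-1/2}$ for large $n$.

Obtain $z$ from $u$ by setting $z_j=0$ whenever $(1,j)\in\Omega$. Then $X+(\tan\theta)\be_1z^\top$ is feasible. As $n\to\infty$, we have $\|\be_1-w\|\to0$, and $\|z-u\|\to0$ in probability. So the objective value of this matrix tends in probability to
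\[
\|Q_u(u+w\tan\theta)\|=\tfrac12\sqrt{1+\tan^2\theta}<\tfrac12\sqrt{1+3\sin^2\theta}=f(X).
\]
Recovery thus fails with probability tending to one.
\end{exmp}

\section{Conclusion}\label{sec:con}
The guarantee for multi-weight matrix completion follows from a diagonal computation and the contraction of one norm. The weights enter the probabilistic argument only through one fixed subgradient. For this reason the same argument applies to the joint spans, where it allows arbitrary weights.

\appendices
\section{Required Lemmas and Background}
\subsection{Support Definitions}
Let $U,V$ have $n$ rows and orthonormal columns. Their tangent space $T$ and its complement are the ranges of the orthogonal projections
\begin{equation}\label{PT}
\PT Z=ZP_V+P_UZP_V^\perp=P_UZ+ZP_V-P_UZP_V,\qquad \PN Z=P_U^\perp ZP_V^\perp.
\end{equation}
The two terms in the first formula are orthogonal, so
\begin{equation}\label{frob}
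\|\PT Z\|_F^2\le\|ZV\|_F^2+\|U^\top Z\|_F^2.
\end{equation}

\begin{lem}\label{lem:weights}
There is a matrix $G=P_{\breve U}GP_{\breve V}$, not depending on $\Omega$, with $\|G\|\le\alpha_4$, $\|GV_r\|\le\alpha_5$ and $\|U_r^\top G\|\le\alpha_5$, such that for all $H$,
\begin{equation}\label{growth}
f(X_r+H)-f(X_r)\ge\langle\PT G,H\rangle+\kappa\|\PN H\|_*.
\end{equation}
Here $\kappa=1-\alpha_6$ for the choice $(U,V)=(U_r,V_r)$, and $\kappa=1$ for the choice $(U,V)=(\breve U,\breve V)$.
\end{lem}
\noindent\emph{Proof.} The proof is in Appendix~\ref{app:weights}.

\subsection{A Norm Contracted by Sampling}
Suppose that all rows of $U$ and $V$ have norm at most $\sqrt a$. Define
\begin{equation}\label{norm}
N(Z):=\max\Big\{\|Z\|,\ \max_i\frac{\|\be_i^\top ZV\|}{\sqrt a},\ \max_j\frac{\|U^\top Z\be_j\|}{\sqrt a}\Big\}.
\end{equation}

\begin{lem}\label{lem:sampling}
Fix $Z$. Let $S$ contain each entry independently with probability $q$. With probability at least $1-6n^3\exp(-q/(140a))$,
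\begin{align}
N\big((\mathcal I-q^{-1}\mathcal P_S)\PT Z\big)&\le\tfrac14N(Z),\label{contract}\\
\sqrt q\,\|W\|_F&\le2\|\mathcal P_SW\|_F\quad\text{for all }W\in T.\label{inject}
\end{align}
\end{lem}
\noindent\emph{Proof.} The proof is in Appendix~\ref{app:sampling}.

It uses the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Let $A_k$ be finitely many independent, centered $m_1\times m_2$ random matrices with $\|A_k\|\le b$. If $\|\sum\mathbb EA_kA_k^\top\|\le v$ and $\|\sum\mathbb EA_k^\top A_k\|\le v$, then for $t>0$,
\begin{equation}\label{bern}
\mathbb P\Big\{\Big\|\sum A_k\Big\|\ge t\Big\}\le(m_1+m_2)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\end{equation}

\section{Proof of Theorem \ref{main}}\label{app:thm}
Take $C=21000$. Under \eqref{condA}, choose $(U,V)=(U_r,V_r)$ and $a=\frac rn\max[\eta,\alpha_5^2\breve\eta]$. Under \eqref{condB}, choose $(U,V)=(\breve U,\breve V)$ and $a=\frac rn\breve\eta$. In both cases the rows of $U,V$ have norm at most $\sqrt a$, and
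\[
\kappa\ge\tfrac34,\qquad p\ge C\ell a\log n,\qquad 1/n\le a\le p\le1.
\]
The matrix $G$ of Lemma~\ref{lem:weights} satisfies $\|\be_i^\top GV\|\le\|\breve U^\top\be_i\|\,\|GV\|\le\sqrt a$, and likewise $\|U^\top G\be_j\|\le\sqrt a$. Together with $\|G\|\le\alpha_4\le1$, this gives
\begin{equation}\label{start}
N(G)\le\min\{1,\alpha_4/\sqrt a\}.
\end{equation}

\emph{The certificate.} Let $K=\lceil\ell\rceil+3$, so that $4^K\ge64\alpha_4n$ and $K\le5\ell\le5n$. Generate $\Omega$ as the union of $K$ independent samples $\Omega_k$ of rate $q=1-(1-p)^{1/K}\ge p/K$. Set
\[
Z_0=G,\qquad Z_k=(\mathcal I-q^{-1}\mathcal P_{\Omega_k})\PT Z_{k-1}\quad(1\le k\le K).
\]
Apply \eqref{contract} to each $\Omega_k$, conditionally on the earlier batches, and apply \eqref{inject} to $\Omega$ at rate $p$. All of these inequalities hold, except with probability at most $6(K+1)n^{3-C/700}\le n^{-20}$. Assume that they hold. Then $N(Z_k)\le4^{-k}N(G)$.

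Summing the identities $q^{-1}\mathcal P_{\Omega_k}\PT Z_{k-1}=\PT Z_{k-1}-\PT Z_k-\PN Z_k$ gives
\begin{equation}\label{decomp}
\PT G=\Pi+\PN B+\PT Z_K,
\end{equation}
where $\Pi$ is supported on $\Omega$ and $B=Z_1+\dots+Z_K$. The three terms satisfy
\begin{equation}\label{three}
\|B\|\le\tfrac13,\qquad\|\Pi\|_F\le2\sqrt n,\qquad\|\PT Z_K\|_F\le\tfrac1{12}\sqrt p.
\end{equation}
The first bound is a geometric series. The second follows from \eqref{decomp}, since $\|\Pi\|_F\le\sqrt n(\|G\|+\|B\|+\|Z_K\|)$. For the third, \eqref{frob} and \eqref{start} give
\[
\|\PT Z_K\|_F\le\sqrt{2na}\,N(Z_K)\le\sqrt{2n}\,\alpha_44^{-K}\le\frac{1}{12\sqrt n}\le\frac{\sqrt p}{12}.
\]

\emph{The error.} Put $H=\widehat X-X$, $x=\|\PO H\|_F$ and $y=\|\PN H\|_*$. Both $X$ and $\widehat X$ are feasible, so $x\le2pe$. By \eqref{inject},
\begin{equation}\label{Hxy}
\sqrt p\,\|H\|_F\le2\|\PO\PT H\|_F+y\le3(x+y).
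\end{equation}
Since $f$ is a norm with $f\le\|\cdot\|_*$, the optimality of $\widehat X$ gives
\[
f(X_r+H)=f(\widehat X-X_{r^+})\le f(X)+\|X_{r^+}\|_*\le f(X_r)+2\|X_{r^+}\|_*.
\]
Combine this with \eqref{growth}, and then use \eqref{decomp}--\eqref{Hxy}:
\[
\tfrac34y\le2\|X_{r^+}\|_*-\langle\PT G,H\rangle
\le2\|X_{r^+}\|_*+2\sqrt n\,x+\tfrac13y+\tfrac14(x+y).
\]
Hence $x+y\le12\|X_{r^+}\|_*+15\sqrt n\,x$. Substituting this in \eqref{Hxy} and using $x\le2pe$ proves \eqref{error}.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}
For every integer $k$, we have $Q_u^k=I+\sum_i(\lambda_i^k-1)\widetilde u_i\widetilde u_i^\top$. By \eqref{angles},
\[
U_r^\top Q_u^kU_r=\diag(\lambda_i^kc_i^2+s_i^2)_{i\le r}.
\]
Put $D_u=\diag(d_i)_{i\le r}$, $\bar U=Q_uU_rD_u^{-1}$ and $F_u=Q_u\bar U$. The cases $k=2,4$ show that $\bar U$ has orthonormal columns and that
\[
U_r^\top F_u=D_u,\qquad
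F_u^\top F_u=\diag\frac{\lambda_i^4c_i^2+s_i^2}{d_i^2},\qquad
F_u^\top P_{U_r}^\perp F_u=F_u^\top F_u-D_u^2=\diag\frac{(1-\lambda_i^2)^2c_i^2s_i^2}{d_i^2}.
\]
Also by \eqref{angles}, the vectors $P_{U_r}^\perp\widetilde u_i$, $i\le r'$, are orthogonal and have lengths $s_i$. So $P_{U_r}^\perp Q_u^{-2}P_{U_r}^\perp$ has norm at most $\max_i[1+(\lambda_i^{-2}-1)s_i^2]=\sigma_u^{-2}$. We have shown that
\begin{equation}\label{four}
\|U_r^\top F_u\|=\rho_u,\qquad\|F_u\|=\beta_u,\qquad\|P_{U_r}^\perp F_u\|=\tau_u,\qquad\|P_{U_r}^\perp Q_u^{-1}\|\le\sigma_u^{-1}.
\end{equation}
Define $\bar V$ and $F_v$ in the same way.

We can write $Q_uX_rQ_v=\bar UA\bar V^\top$ with $A\in\mathbb{R}^{r\times r}$. Let $O$ be the orthogonal polar factor of $A$, so that $\langle O,A\rangle=f(X_r)$, and set
\[
G:=F_uOF_v^\top.
\]
The columns of $\bar U$ and $F_u$ lie in the span of $\breve U$, and similarly for $v$. Thus $G=P_{\breve U}GP_{\breve V}$, and \eqref{four} gives the three norm bounds on $G$.

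Deleting the off-diagonal blocks of a $2\times2$ block matrix does not increase its nuclear norm. Apply this to $M=Q_u(X_r+H)Q_v$, and write $J:=P_{\bar U}^\perp MP_{\bar V}^\perp=P_{\bar U}^\perp Q_uHQ_vP_{\bar V}^\perp$. Then
\begin{equation}\label{pinch}
f(X_r+H)\ge\langle O,\bar U^\top M\bar V\rangle+\|J\|_*=f(X_r)+\langle G,H\rangle+\|J\|_*.
\end{equation}

Let $(U,V)=(U_r,V_r)$. Since $P_U^\perp Q_u^{-1}\bar U=0$ and $P_V^\perp Q_v^{-1}\bar V=0$, we have $\PN H=P_U^\perp Q_u^{-1}JQ_v^{-1}P_V^\perp$. So \eqref{four} gives $\|J\|_*\ge\sigma_u\sigma_v\|\PN H\|_*$, as well as $\|\PN G\|\le\tau_u\tau_v$. Now \eqref{pinch} implies \eqref{growth}, because $\sigma_u\sigma_v-\tau_u\tau_v\ge1-\alpha_6$.

Let $(U,V)=(\breve U,\breve V)$. Then $\PT G=G$. Moreover, $P_U^\perp P_{\bar U}^\perp Q_u=P_U^\perp$, and similarly for $v$, so $\PN H=\PN J$. Hence \eqref{pinch} implies \eqref{growth} with $\kappa=1$.\hfill$\blacksquare$

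\section{Proof of Lemma \ref{lem:sampling}}\label{app:sampling}
The variables $\xi_{ij}=1-q^{-1}\mathbf 1_{(i,j)\in S}$ are independent and centered, with $|\xi_{ij}|\le1/q$ and $\mathbb E\xi_{ij}^2\le1/q$. Suppose that fixed matrices $M_{ij}$, with at most $n^2$ rows and columns, satisfy
\begin{equation}\label{admissible}
\|M_{ij}\|\le4a,\qquad\Big\|\sum M_{ij}M_{ij}^\top\Big\|\le4a,\qquad\Big\|\sum M_{ij}^\top M_{ij}\Big\|\le4a.
\end{equation}
By \eqref{bern} with $b=v=4a/q$, we have $\|\sum\xi_{ij}M_{ij}\|\le\frac14$ except with probability at most $2n^2\exp(-q/(140a))$. We apply this to $2n+2\le3n$ families and take a union bound.

For \eqref{contract}, scale so that $N(Z)=1$, and let $W=\PT Z$. The two formulas for $\PT$ in \eqref{PT} give
\begin{align*}
\|\be_i^\top W\|&\le\|\be_i^\top ZV\|+\sqrt a\,\|Z\|\le2\sqrt a,\\
|W_{ij}|&\le\sqrt a\,\|U^\top Z\be_j\|+\sqrt a\,\|\be_i^\top ZV\|+a\|Z\|\le3a.
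\end{align*}
By symmetry, the columns of $W$ also have norm at most $2\sqrt a$. The left side of \eqref{contract} is the largest of the norms $\|\sum\xi_{ij}M_{ij}\|$, where $M_{ij}=W_{ij}L^\top\be_i\be_j^\top R$ and $(L,R)$ ranges over the $2n+1$ pairs
\[
(I,I),\qquad(\be_k/\sqrt a,\,V),\qquad(U,\,\be_k/\sqrt a)\qquad(1\le k\le n).
\]
For every pair, $\|M_{ij}\|\le|W_{ij}|\le3a$. For $(I,I)$, the two sums in \eqref{admissible} are diagonal, and their entries are the squared row and column norms of $W$. For any other pair, only one row or one column of $W$ contributes, so $\sum\|M_{ij}\|^2\le4a$. Thus \eqref{admissible} holds in every case, which proves \eqref{contract}.

For \eqref{inject}, take $M_{ij}=t_{ij}t_{ij}^\top$, where $t_{ij}=\PT(\be_i\be_j^\top)$ is viewed as a vector in $\mathbb{R}^{n^2}$. By \eqref{frob}, $\|M_{ij}\|\le2a$. Hence $\sum M_{ij}^2\preceq2a\sum M_{ij}=2a\PT$, and \eqref{admissible} holds again. For every $W\in T$, we conclude that
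\[
\|W\|_F^2-q^{-1}\|\mathcal P_SW\|_F^2=\sum\xi_{ij}\langle t_{ij},W\rangle^2\le\tfrac14\|W\|_F^2,
\]
which implies \eqref{inject}.\hfill$\blacksquare$

\end{document}
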